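# Exact minimax optimality of multi-penalty regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-penalty regularization encodes $k$ pieces of prior knowledge as quadratic penalties. We determine how far it is from the best of all estimators when this knowledge is true, for arbitrary non-commuting penalties. In the Gaussian linear model, a linear estimator built from a weighted sum of the penalties is minimax up to $O(k)$ degrees of freedom. Its risk is within a factor $1+C\log(1+k/d)$ of the minimax risk, where $d$ is the effective number of parameters, and the order $\log(1+k/d)$ is sharp. Pinsker's theorem therefore extends to all intersections of $k$ ellipsoids exactly when $k=o(d)$. The proof constructs a nearly least favorable prior from a Brownian motion with frozen directions. As consequences, we obtain exact minimax constants for distributed multi-penalty kernel learning and for distributed manifold regularization.

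*Keywords:* Learning theory; Multi-penalty regularization; Pinsker's theorem; Manifold regularization

## 1. Introduction

Several penalties are used when several things are known about a target function. In manifold regularization [3], for instance, the target is smooth both in the ambient space and along a graph. Guo, Lin and Shi [11] proved that a two-penalty algorithm and its distributed version attain optimal learning rates. In their analysis the second penalty is dominated by the first, and the class of targets does not involve it. This leaves open whether a weighted sum of penalties makes the best use of the knowledge that the penalties express.

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$ on a compact metric space $\mathcal X$, and let $\kappa^2=\sup_xK(x,x)$. Let $J_1=I,J_2,\dots,J_k$ be bounded operators on $\mathcal H_K$. For a sample $D$ and $\lambda\in[0,\infty)^k$ with $\lambda_1>0$, multi-penalty regularized least squares (MP-RLS) minimizes
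$$\frac1{|D|}\sum_{(x,y)\in D}(f(x)-y)^2+\sum_{l=1}^k\lambda_l\|J_lf\|_K^2 .$$
Write
$$|\lambda|=\sum_l\lambda_l,\quad P_\lambda=\sum_l\lambda_lJ_l^TJ_l,\quad L_{K,D}=\frac1{|D|}\sum_{(x,y)\in D}K_x\otimes K_x,\quad L_{\lambda,D}=P_\lambda^{-1/2}L_{K,D}P_\lambda^{-1/2}.$$
For a filter $w$, put $g(s)=w(s)/s$ and
$$f_{D,\lambda}=P_\lambda^{-1/2}g(L_{\lambda,D})P_\lambda^{-1/2}\,\frac1{|D|}\sum_{(x,y)\in D}yK_x.\tag{1.1}$$
The choice $w(s)=s/(1+s)$ gives MP-RLS. Unless stated otherwise, $w$ is Pinsker's filter $w(s)=(1-s^{-1/2})_+$. In the distributed algorithm, $D$ is split into parts $D_1,\dots,D_m$ of equal size, and the output is
$$\overline f_D=\frac1m\sum_{j=1}^mf_{D_j,\lambda^{(j)}}.\tag{1.2}$$

The difficulty lies in the lower bound. The natural Gaussian prior satisfies the constraints only on average. Shrinking it until all of them hold with high probability can cost a factor $\log k$. We instead generate the prior by a Brownian motion that is frozen in at most $k$ directions at any time. The constraints then hold almost surely, and we show that each frozen direction costs a bounded number of degrees of freedom.

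## 2. Optimal learning rates for multi-penalty regularization

The sample consists of $n=|D|$ independent draws from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and set $L_K=E[K_x\otimes K_x]$ and $L_\lambda=P_\lambda^{-1/2}L_KP_\lambda^{-1/2}$. The letters $c,C$ denote positive absolute constants.

### 2.1. Assumptions and main results

The first assumption says that the prior knowledge is true. The radii are absorbed into $K$ and the $J_l$.

**Assumption 1.** $f_\rho\in\mathcal F:=\{f\in\mathcal H_K:\|J_lf\|_K\le1,\ l=1,\dots,k\}$.

**Assumption 2.** $\operatorname{Var}(y\mid x)\le\sigma^2$ almost surely.

We impose no capacity condition and no commutation relation.

The main result concerns the underlying Gaussian model, which also covers inverse problems. Let $A,B,J_1,\dots,J_k$ be arbitrary matrices with $\sum_lJ_l^TJ_l\succ0$. We observe
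$$y=A\theta+\sigma\xi,\qquad\xi\sim N(0,I),\qquad\theta\in\Theta:=\{\theta\in\mathbb R^p:\|J_l\theta\|\le1,\ l=1,\dots,k\},$$
and estimate $B\theta$ in squared Euclidean loss. Let $R$ be the minimax risk, and $R_{\rm lin}$ the minimax risk among linear estimators. Following [13], consider the convex program
$$\Phi=\min_{H,\ \lambda\ge0}\big\{|\lambda|+\sigma^2\|H\|_{HS}^2:\ (B-HA)^T(B-HA)\preceq P_\lambda\big\}.\tag{2.1}$$
The resulting estimator $Hy$ has risk at most $\Phi$ on $\Theta$. For $A=B=I$ it is the analogue of (1.1), namely $H=(I-P_\lambda^{1/2})_+$.

Let $\mathcal Q=\{Q\succeq0:\operatorname{Tr}(J_lQJ_l^T)\le1\text{ for all }l\}$. Denote by $\Sigma_Q$ the posterior covariance of $B\theta$ under the prior $N(0,Q)$. Semidefinite duality and the minimax theorem give
$$\Phi=\min_H\max_{Q\in\mathcal Q}\big\{\|(B-HA)Q^{1/2}\|_{HS}^2+\sigma^2\|H\|_{HS}^2\big\}=\max_{Q\in\mathcal Q}\operatorname{Tr}\Sigma_Q.\tag{2.2}$$
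Assume $\Phi>0$. For a maximizer $Q$, put $\tau^2=\|\Sigma_Q\|$ and $d=\Phi/\tau^2\ge1$. Thus $\tau^2$ is the largest posterior variance of a single direction, and $d$ is the effective number of parameters. If $B=A$, then $\tau^2\le\sigma^2$.

**Theorem 2.1.** *For every $t\ge0$,*
$$R\le R_{\rm lin}\le\Phi\le(1+t)R+136\,\tau^2k\,e^{-t/2}.\tag{2.3}$$
*In particular,*
$$\Phi-R\le136\,\tau^2k\qquad\text{and}\qquad\frac\Phi R\le1+C\log\Big(1+\frac kd\Big).\tag{2.4}$$

The second bound has the right order both for small and for large $k/d$.

**Theorem 2.2.** *Let $p\ge2$, $2\le k\le p\exp\sqrt{p/\log p}$, $A=B=I$ and $\sigma=1$. There are $k$ constraints on $\mathbb R^p$ for which $d=p$, $R_{\rm lin}=\Phi=p/2$ and*
$$\frac{R_{\rm lin}}R\ge1+c\log\Big(1+\frac kd\Big).$$

We now return to learning. Let $R_n$ be the minimax value of $E\|\hat f-f_\rho\|_\rho^2$ over $\mathcal F$ under $N(0,\sigma^2)$ noise. The infimum includes estimators that know $\rho_X$ and see the whole sample. Define
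$$\Psi_n(\lambda)=|\lambda|+\frac{\sigma^2}n\operatorname{Tr}w(L_\lambda)^2,\qquad\Phi_n=\inf_{\lambda\ge0,\ \lambda_1>0}\Psi_n(\lambda),\qquad\mu=\frac{\kappa^2m\log^2n}n.$$
Machine $j$ chooses a measurable minimizer $\lambda^{(j)}$ of
$$\Psi_{D_j}(\lambda)=|\lambda|+\frac{\sigma^2}n\operatorname{Tr}w(L_{\lambda,D_j})^2\qquad\text{over }\lambda\ge0,\ \lambda_1\ge\mu.\tag{2.5}$$
This problem is convex by Lemma 4.2, and it does not involve $\rho_X$.

**Theorem 2.3.** *There is an absolute constant $C$ such that the following holds whenever $\delta:=C/\sqrt{\log n}\le1/2$. Under Assumptions 1 and 2, the estimator (1.2) with parameters (2.5) satisfies*
$$E\|\overline f_D-f_\rho\|_\rho^2\le(1+11\delta)(\Phi_n+\mu).\tag{2.6}$$
*Moreover, for every $t\ge0$,*
$$\Phi_n\le(1+t)(1+\delta)\Big(R_n+\frac{5\kappa^2\log^2n}n\Big)+\frac{136\,\sigma^2k\,e^{-t/2}}n.\tag{2.7}$$
*Consequently, if $\mu=o(\Phi_n)$ and $k=o(n\Phi_n/\sigma^2)$, then the worst-case risk of $\overline f_D$ and the minimax risk $R_n$ both equal $(1+o(1))\Phi_n$.*

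Here the kernel, the penalties, $\rho_X$ and $\sigma$ may all vary with $n$. For a fixed problem, MP-RLS itself matches the polynomial rates of any other algorithm.

**Theorem 2.4.** *Fix $K,J_1,\dots,J_k,\rho_X$ and $\sigma$. Suppose that $R_n=O(n^{-a})$ for some $1/2<a<1$, and let $m\le n^{1-a}/\log^2n$. There is a deterministic choice of $\lambda$ for which distributed MP-RLS has risk $O(n^{-a})$, uniformly under Assumptions 1 and 2.*

The rate $n^{-1/2}$ is always attained with one penalty, so smaller exponents need no discussion.

### 2.2. Related work and discussions

Pinsker [22] proved that linear estimators are asymptotically minimax over one ellipsoid. Belitser and Levit [2] studied the remainder, and Efromovich [8] treated random design. For one general ellipsoid and a random observation operator, [21] determines the minimax risk up to a constant factor. When all operators commute, Donoho, Liu and MacGibbon [6] showed that $R_{\rm lin}\le1.25R$. Exact results for two ellipsoids are known in deterministic optimal recovery [10].

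The closest results without commutation are those of Juditsky and Nemirovski [13,14]. They introduced (2.1) and proved $\Phi\le C\log(k+1)R$. Javanmard and Zhang [12] had obtained a factor $O(\log k)$ for directly observed symmetric polytopes. Theorem 2.1 replaces this factor by an absolute constant when $k=O(d)$, and by $1+o(1)$ when $k=o(d)$. We are not aware of a uniform remainder $O(\tau^2)$ even for $k=1$. In the other direction, the $\ell^1$ ball gives a gap of order $\sqrt{\log k/\log\log k}$. The proof of Theorem 2.2 shows that the full order $\log k$ occurs, already for polytopes.

In learning theory, [11] and [16] obtain optimal rates over classes described by $L_K$ alone. Recent minimax results for two penalties concern differential operators [7], or give rates under a common eigenbasis [24]. Removing the common eigenbasis is listed as a question in [24]. Theorem 2.3 needs no such basis for classes of the form $\mathcal F$, and it identifies the constant.

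Two ideas in the proof come from other areas. Random walks that freeze constraints are used in discrepancy theory [1,18]. Bounding the entropy of a martingale by converting its error into a drift appears in [9].

Our results have three limitations. The radii and $\sigma$ are taken as known. The learning theorems assume $f_\rho\in\mathcal H_K$ and do not cover the other source conditions of [11]. Sharpness in $k$ is proved in the Gaussian model, for the range stated in Theorem 2.2.

## 3. Applications to distributed manifold regularization

Let $\omega_2,\dots,\omega_k$ be bounded, symmetric, nonnegative weight functions on $\mathcal X^2$. Define the population penalties by
$$\|J_lf\|_K^2=\iint\omega_l(x,x')(f(x)-f(x'))^2\,d\rho_X(x)\,d\rho_X(x'),\qquad l\ge2.$$
The class $\mathcal F$ now depends on the unknown marginal. Suppose that machine $j$ holds a set $D_j^*$ of $N$ independent inputs from $\rho_X$, consisting of those of $D_j$ and unlabeled ones. In (1.1) and (2.5), it replaces $J_l$ by the graph Laplacian penalty
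$$\|J_{l,D_j^*}f\|_K^2=\frac1{N(N-1)}\sum_{i\ne i'}\omega_l(x_i,x_{i'})(f(x_i)-f(x_{i'}))^2.$$
Let $\overline f_{D^*}$ be the average of the local estimators, and put $\nu=\max\{1,4\kappa^2\max_l\|\omega_l\|_\infty\}$.

**Theorem 3.1.** *Suppose that $\mu=o(\Phi_n)$, $k=o(n\Phi_n/\sigma^2)$, $k\le n$ and $N\ge\nu\log^2(n\nu)$. Uniformly under Assumptions 1 and 2,*
$$E\|\overline f_{D^*}-f_\rho\|_\rho^2\le(1+o(1))R_n.$$

The algorithm ignores all edges between machines. It still matches, including the constant, the best centralized estimator that knows $\rho_X$.

## 4. Bayes risk estimates and error decomposition

### 4.1. Bayes risk estimates

The following proposition is the main step of the paper.

**Proposition 4.1.** *In the Gaussian model, let $Q\in\mathcal Q$ and $t\ge0$. There is a prior supported on $\sqrt{1+t}\,\Theta$ whose Bayes risk is at least*
$$\operatorname{Tr}\Sigma_Q-136\,\|\Sigma_Q\|\,k\,e^{-t/2}.$$

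**Proof.** Put $k'=2ke^{-t/2}$.

*Step 1: coordinates.* Choose a square matrix $F$ with $FF^T=Q$ such that $q=\sigma^{-2}F^TA^TAF$ is diagonal. We construct the law of $z\in\mathbb R^p$ and set $\theta=Fz$. The observation is equivalent to $y=q^{1/2}z+\xi$ with $\xi\sim N(0,I_p)$. Define
$$\zeta=(I+q)^{1/2}z-q^{1/2}(I+q)^{-1/2}y=(I+q)^{-1/2}(z-q^{1/2}\xi),\qquad\Gamma=BF(I+q)^{-1/2}.$$
Then $\Gamma\Gamma^T=\Sigma_Q$, and $B\theta-\Gamma\zeta$ is a function of $y$. For any square integrable $z$, the Bayes risk is therefore
$$E\|\Gamma\zeta\|^2-E\|\Gamma E[\zeta\mid y]\|^2.\tag{4.1}$$
If $z$ is standard Gaussian, then $\zeta$ is standard Gaussian and independent of $y$.

Let $a$ and $r$ be the diagonal matrices with entries $a_i=\max\{q_i,1\}$ and $r_i=\sqrt{q_i/a_i}\le1$. Set $x=a^{1/2}z$ and $G_l=J_lFa^{-1/2}$. Then $y=rx+\xi$ and $J_l\theta=G_lx$.

*Step 2: the frozen Brownian motion.* Fix a power of two $U\ge1+\max_ia_i$. Time $u$ runs **downward** from $U$ to $0$. Let $W$ be a standard Brownian motion in $\mathbb R^p$ started at time $U$. All stochastic integrals are Itô integrals in this direction of time.

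Let $I_u$ be the coordinate projection onto $\{i:u\le1+a_i\}$. Its range grows as $u$ decreases. Since $\int_1^UI_u\,du=a$,
$$\int_1^U\|G_lI_u\|_{HS}^2\,du=\operatorname{Tr}(J_lQJ_l^T)\le1.\tag{4.2}$$

Take a partition of $[1,U]$ with mesh $h$ that contains all points $1+a_i$. We define
$$x_u=\int_u^U\Pi_v\,dW_v$$
recursively. Constraint $l$ becomes *active* at the first partition point where $\|G_lx_u\|^2\ge t$, and it stays active afterwards. On the interval following a partition point $u$, let $\Pi_v$ be the orthogonal projection onto
$$\operatorname{range}(I_v)\cap\{G_l^TG_lx_u:\ l\text{ active}\}^\perp.$$
Set $x=x_1$. To generate the noise, let $\xi'=\int_0^1dW_v$, let $\xi''$ be a standard Gaussian vector independent of $W$, and put $\xi=r\xi'+(I-r^2)^{1/2}\xi''$. Then $\xi$ is standard Gaussian and independent of $x$, and
$$y=r(x+\xi')+(I-r^2)^{1/2}\xi''.\tag{4.3}$$

By (4.2), the martingale $X_u=G_lx_u$ has total quadratic variation at most $1$. The Hessian of $\cosh(s\|\cdot\|)$ is bounded above by $s^2\cosh(s\|\cdot\|)I$. Hence $\cosh(s\|X\|)e^{-s^2\langle X\rangle/2}$ is a supermartingale. With $s=\sqrt t$, the maximal inequality shows that constraint $l$ becomes active with probability at most $2e^{-t/2}$. Therefore
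$$E\operatorname{Tr}(I_u-\Pi_u)\le k'.\tag{4.4}$$

*Step 3: the first term of (4.1).* We have $E[xx^T]=a-E\int_1^U(I_u-\Pi_u)\,du$. The operator $I_u-\Pi_u$ is a projection onto a subspace of $\operatorname{range}(I_u)$, and on this range $1+q_i\ge a_i\ge u/2$. The second formula for $\zeta$ and (4.4) give
$$E\|\Gamma\zeta\|^2\ge\|\Gamma\|_{HS}^2-\|\Gamma\|^2\int_1^U\frac{4k'}{u^2}\,du\ge\operatorname{Tr}\Sigma_Q-4k'\|\Sigma_Q\|.\tag{4.5}$$

*Step 4: the second term of (4.1).* We claim that every bounded measurable $\varphi:\mathbb R^p\to\mathbb R^p$ satisfies
$$E\langle\varphi(y),\zeta\rangle\le8\sqrt{k'}\,\big(E\|\varphi(y)\|^2\big)^{1/2}.\tag{4.6}$$

We spread each suppressed increment uniformly over the remaining time. Define the adapted drift $b$ and the process $\widetilde W$ by
$$b_v=\int_{\max\{v,1\}}^U\frac{I_u-\Pi_u}u\,dW_u,\qquad d\widetilde W_v=dW_v-b_v\,dv,$$
where $dv$ is positive Lebesgue measure. By (4.4),
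$$E\|b_v\|^2\le\frac{k'}{\max\{v,1\}}.\tag{4.7}$$
We have $I_vb_v=b_v$. The stochastic Fubini theorem gives $\int_1^Ub_v\,dv=\int_1^U(1-1/u)(I_u-\Pi_u)\,dW_u$. Consequently
$$\tilde x:=\int_1^UI_v\,d\widetilde W_v=x+b_1,\qquad\tilde\xi':=\int_0^1d\widetilde W_v=\xi'-b_1.$$
Thus (4.3) also holds with $(\tilde x,\tilde\xi')$ in place of $(x,\xi')$. Define $\tilde\zeta$ by the first formula for $\zeta$, with $z$ replaced by $a^{-1/2}\tilde x$. Since $(1+q_i)/a_i\le2$,
$$E\|\tilde\zeta-\zeta\|^2\le2k'.\tag{4.8}$$

Both $y$ and $\tilde\zeta$ are deterministic linear functionals of $(\widetilde W,\xi'')$. Let $E_0$ refer to the reference law under which $\widetilde W$ is a standard Brownian motion independent of $\xi''$. For $u\ge1$, define the linear functional
$$M_u=E_0\big[\tilde\zeta\ \big|\ y,\ \widetilde W|_{[u,U]}\big].$$
Then $M_1=\tilde\zeta$ and $M_U=0$.

Under the reference law, the coordinates of $M_u$ are independent. For $u\ge2$ their variances are at most $1/u$. Indeed, coordinate $i$ vanishes if $1+a_i\le u$. Otherwise $a_i=q_i$ and $r_i=1$. The conditional variance of $\tilde x_i$ is then $(u-1)/u$, so that of $\tilde\zeta_i$ is at least $(u-1)/u$. The total variance of $\tilde\zeta_i$ is $1$, which gives the bound.

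Put $\Delta_j=M_{2^{j-1}}-M_{2^j}$ for $1\le j\le\log_2U$, so that $\tilde\zeta=\sum_j\Delta_j$. Under the reference law, $\Delta_j$ is a centered Gaussian vector with covariance at most $2^{1-j}I$. It is independent of $(y,\widetilde W|_{[2^j,U]})$. Hence, for $s>0$,
$$E_0\Big[\exp\big(s\langle\varphi(y),\Delta_j\rangle-s^22^{-j}\|\varphi(y)\|^2\big)\ \Big|\ \widetilde W|_{[2^j,U]}\Big]\le1.\tag{4.9}$$

We use two standard facts. First, Brownian motion with an adapted drift $b$ has relative entropy at most $\frac12E\int\|b_v\|^2dv$ with respect to Wiener measure [15]. In particular, the true law of $(\widetilde W,\xi'')$ is absolutely continuous with respect to the reference law. Second, $E_PZ\le\mathrm{KL}(P\|P_0)+\log E_{P_0}e^Z$.

Apply these facts conditionally on $W|_{[2^j,U]}$, to $\xi''$ and the increments of $\widetilde W$ on $[0,2^j]$. By (4.7) and (4.9),
$$sE\langle\varphi(y),\Delta_j\rangle\le s^22^{-j}E\|\varphi(y)\|^2+\frac{k'}2(1+j\log2).$$
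Optimizing over $s$ yields
$$E\langle\varphi(y),\Delta_j\rangle\le\sqrt{2^{1-j}(1+j\log2)\,k'}\ \big(E\|\varphi(y)\|^2\big)^{1/2}.$$
Jensen's inequality gives $\sum_{j\ge1}\sqrt{2^{1-j}(1+j\log2)}<6.3$. Together with (4.8) and $6.3+\sqrt2<8$, this proves (4.6).

*Step 5: the support.* Let $h\to0$. The largest increment of $G_lx_u$ over a partition interval tends to zero in probability. Thus $\|G_lx_u\|^2\le t+o_P(1)$ at the moment of activation. If activation never occurs, then $\|G_lx\|^2<t$.

After activation the cross term vanishes by the choice of $\Pi$. Each step therefore increases $\|G_lx_u\|^2$ by exactly $\|G_l\Pi\,\Delta W\|^2$. By (4.2), the conditional means of these quantities sum to at most $1$. The sum of their centered versions has variance $O(h)$. It follows that $\|G_lx\|^2\le1+t+o_P(1)$.

The fourth moments of $x$ are bounded uniformly in $h$, so its laws converge weakly along a subsequence. The limit is supported on $\{\|G_lx\|^2\le1+t\text{ for all }l\}$. By uniform integrability it satisfies (4.5), and it satisfies (4.6) for bounded continuous $\varphi$. Such functions are dense in $L^2$ of the law of $y$, so $E\|E[\zeta\mid y]\|^2\le64k'$. By (4.1), the Bayes risk is at least $\operatorname{Tr}\Sigma_Q-68k'\|\Sigma_Q\|$. □

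The next lemma identifies Gaussian Bayes risks with the criterion for choosing $\lambda$. Let $v=\sigma^2/n$. For a compact operator $L\succeq0$ and a finite rank operator $Q\succeq0$ on $\mathcal H_K$, set
$$\mathcal B_L(Q)=\sum_i\frac{vs_i}{v+s_i},$$
where $s_i$ are the eigenvalues of $L^{1/2}QL^{1/2}$. This is the Bayes risk for estimating $L^{1/2}f$, with $f\sim N(0,Q)$, in white noise of variance $v$. It is concave in $Q$ and nondecreasing in $L$.

**Lemma 4.2.** *If $\lambda_1>0$, then*
$$\sup_Q\{\mathcal B_L(Q)-\operatorname{Tr}(P_\lambda Q)\}=v\operatorname{Tr}w(P_\lambda^{-1/2}LP_\lambda^{-1/2})^2.$$
*Consequently $\Psi_n$ and $\Psi_{D_j}$ are convex. Moreover, $\Phi_n$ is the supremum of $\mathcal B_{L_K}(Q)$ over finite rank $Q\succeq0$ with $\operatorname{Tr}(J_lQJ_l^T)\le1$ for all $l$.*

**Proof.** Since $s(1-w(s))^2\le1$, the linear smoother $w(L^{1/2}P_\lambda^{-1}L^{1/2})$ has squared bias at most $\langle P_\lambda f,f\rangle_K$. Its variance is the right side of the identity, which proves "$\le$". Let $(t_i,e_i)$ be the eigenpairs of $P_\lambda^{-1/2}LP_\lambda^{-1/2}$. Substitution shows that equality holds for
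$$Q=P_\lambda^{-1/2}\Big(\sum_{t_i>1}\frac{v(\sqrt{t_i}-1)}{t_i}\,e_i\otimes e_i\Big)P_\lambda^{-1/2}.$$
A supremum of affine functions is convex. The last assertion is Lagrange duality for $k$ linear constraints, with $Q=0$ strictly feasible. If the optimal multiplier has $\lambda_1=0$, replacing this entry by $\varepsilon$ raises the dual value by at most $\varepsilon$. □

### 4.2. Error decomposition

We need the following standard form of the operator Bernstein inequality [19,23].

**Lemma 4.3.** *Let $Z_1,\dots,Z_N$ be independent, identically distributed positive operators of finite rank, with mean $T$ and $\operatorname{Tr}Z_i\le\nu$. For $\eta>0$ and $0<\delta\le1$,*
$$P\Big(\Big\|(T+\eta I)^{-1/2}\Big(\frac1N\sum_iZ_i-T\Big)(T+\eta I)^{-1/2}\Big\|>\delta\Big)\le C\Big(1+\frac\nu\eta\Big)e^{-cN\eta\delta^2/\nu}.$$

Take $\delta=C/\sqrt{\log n}\le1/2$ with $C$ large. For each $j$, with probability at least $1-n^{-3}$,
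$$-\delta(L_K+\mu I)\preceq L_{K,D_j}-L_K\preceq\delta(L_K+\mu I).\tag{4.10}$$
On this event, every $\lambda$ with $\lambda_1\ge\mu$ satisfies
$$L_\lambda\preceq(1+2\delta)L_{\lambda,D_j}+2\delta I,\qquad L_{\lambda,D_j}\preceq(1+\delta)L_\lambda+\delta I.\tag{4.11}$$
For such $\lambda$ we always have $L_\lambda\preceq(\kappa^2/\mu)I\preceq nI$. We also note that the eigenvalues of $L_\lambda$ and $L_{\lambda,D}$ decrease when $P_\lambda$ increases.

Suppose that the parameters depend only on the inputs. Conditionally on the inputs, let $\mathcal E_j$ be the squared $\|\cdot\|_\rho$-bias of the $j$-th local estimator plus $1/m$ times its variance.

**Proposition 4.4.** *Under Assumptions 1 and 2, $E\|\overline f_D-f_\rho\|_\rho^2\le\frac1m\sum_jE\mathcal E_j$. If $L_\lambda\preceq\alpha L_{\lambda,D_j}+\beta I$ for $\lambda=\lambda^{(j)}$ and some $\alpha,\beta\ge0$, then*
$$\mathcal E_j\le(\alpha+\beta)\Big(\langle P_\lambda f_\rho,f_\rho\rangle_K+\frac{\sigma^2}n\operatorname{Tr}\chi(L_{\lambda,D_j})\Big).$$
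*Here $\chi=w^2$ for Pinsker's filter, and $\chi(s)=s/(1+s)$ for MP-RLS.*

**Proof.** The first inequality follows from Jensen's inequality and the conditional independence of the noise. The local bias is $P_\lambda^{-1/2}(I-w(L_{\lambda,D_j}))P_\lambda^{1/2}f_\rho$. The local variance is at most
$$\frac{m\sigma^2}n\operatorname{Tr}\big(L_\lambda\,g(L_{\lambda,D_j})^2L_{\lambda,D_j}\big).$$
Both filters satisfy $(\alpha s+\beta)(1-w(s))^2\le\alpha+\beta$ and $(\alpha s+\beta)w(s)^2/s\le(\alpha+\beta)\chi(s)$. These bounds give the claim. □

## 5. Proof of main results

### 5.1. Proof of the bounds in the Gaussian model

**Proof of Theorem 2.1.** For $s\ge1$, the minimax risk over $s\Theta$ is at most $s^2R$. To see this, divide the observation by $s$, add independent noise to restore the level $\sigma$, apply an estimator for $\Theta$, and multiply by $s$. Proposition 4.1 at a maximizer of (2.2) now gives (2.3).

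The choice $t=0$ gives the first bound in (2.4). If $272k\le d$, it also gives $\Phi/R\le1+272k/d$. Otherwise take $t=2\log(272k/d)$ to get $\Phi/R\le2(1+t)$. These two cases prove the second bound. □

**Proof of Theorem 2.2.** In both constructions below, $I\in\mathcal Q$ and every $Q\in\mathcal Q$ has trace at most $p$. By strict concavity, $Q=I$ is the maximizer in (2.2), so $\Phi=p/2$ and $d=p$. In addition, $\Theta$ carries a centered distribution with covariance $I$, so $R_{\rm lin}=p/2$. We repeat constraints if fewer than $k$ are used. Let $C_1$ be a large absolute constant.

*Case 1: $k\le C_1p$.* Put $j=\min\{k-1,p\}$ and
$$\Theta=[-1,1]^j\times\{\theta'\in\mathbb R^{p-j}:\|\theta'\|^2\le p-j\}.$$
This set contains $\{\pm1\}^p$. The estimator $y/2$ has risk at most $(p-j)/2$ on the second factor, and at most $1/2$ on each interval. Clipping it to $[-1,1]$ lowers the latter risk by some $c_0>0$, by continuity and compactness. Hence $R\le p/2-c_0j$, and
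$$R_{\rm lin}/R\ge1+2c_0j/p\ge1+c\log(1+k/p).$$

*Case 2: $k>C_1p$.* We use polytopes of the kind studied in [17]. Let
$$\mathcal K(\theta,s)=\min_{\theta=\theta'+\theta''}\{\|\theta'\|_1+s\|\theta''\|_2\}.$$
Montgomery-Smith [20] proved that, for an absolute constant $c_1\ge1$, every $\theta\ne0$ and $\epsilon$ uniform on $\{\pm1\}^p$,
$$P\big(\langle\epsilon,\theta\rangle>\mathcal K(\theta,s)/c_1\big)\ge c_1^{-1}e^{-c_1s^2}.$$
Choose $s$ so that the right side equals $\alpha=\sqrt{p/k}$. Then $s^2\ge c\log(k/p)$.

By the $\varepsilon$-net theorem [4], there are at most $Cp\alpha^{-1}\log(2/\alpha)\le k-1$ sign vectors $v_l$ such that every half-space of probability at least $\alpha$ contains one of them. Set
$$\Theta=\{\theta:\|\theta\|^2\le p,\ |\langle v_l,\theta\rangle|\le\sqrt p\text{ for all }l\}.$$
It contains the points $\pm\sqrt p\,e_i$, whose uniform distribution has covariance $I$.

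Every $\theta\in\Theta$ has $\mathcal K(\theta,s)\le c_1\sqrt p$. Otherwise the half-space $\{v:\langle v,\theta\rangle>\sqrt p\}$ would contain some $v_l$. Thus $\theta=\theta'+\theta''$ with $\|\theta'\|_1\le c_1\sqrt p$ and $\|\theta''\|^2\le c_1^2p/s^2$.

Soft thresholding at level $u$ has risk at most $e^{-u^2/2}+\min\{\theta_i^2,1+u^2\}$ in coordinate $i$ [5]. With $u^2=2\log p$, its total risk is at most
$$1+2\|\theta''\|^2+2\sqrt{1+u^2}\,\|\theta'\|_1\le\frac{Cp}{\log(k/p)}+C\sqrt{p\log p}.$$
By the restriction on $k$, this is $O(p/\log(k/p))$. Hence $R_{\rm lin}/R\ge c\log(k/p)$, which implies the claim when $C_1$ is large. □

### 5.2. Proof of error bounds for distributed multi-penalty regularization

**Proof of Theorem 2.3.** *Upper bound.* Suppose that (4.10) holds, and let $\lambda_1\ge\mu$. By (4.11), the $i$-th eigenvalue of $L_{(1+2\delta)\lambda,D_j}$ is at most the larger of $1$ and the $i$-th eigenvalue of $L_\lambda$. Since $w$ is nondecreasing and vanishes on $[0,1]$,
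$$\Psi_{D_j}((1+2\delta)\lambda)\le(1+2\delta)\Psi_n(\lambda).$$
Adding $\mu$ to $\lambda_1$ raises $\Psi_n$ by at most $\mu$. Therefore
$$\Psi_{D_j}(\lambda^{(j)})\le(1+2\delta)(\Phi_n+\mu).\tag{5.1}$$
Assumption 1 gives $\langle P_\lambda f_\rho,f_\rho\rangle_K\le|\lambda|$. By Proposition 4.4,
$$\mathcal E_j\le(1+4\delta)(1+2\delta)(\Phi_n+\mu)\le(1+10\delta)(\Phi_n+\mu).$$

For every design, the choice $\lambda=(\kappa^2+\mu,0,\dots,0)$ shows that $\Psi_{D_j}(\lambda^{(j)})\le\kappa^2+\mu\le2n\mu$. Proposition 4.4 with $(\alpha,\beta)=(0,n)$ then gives
$$\mathcal E_j\le2n^2\mu.\tag{5.2}$$
The failure of (4.10) thus contributes at most $2\mu/n\le\delta\mu$. This proves (2.6).

*Lower bound.* Put $\mu_0=\kappa^2\log^2n/n$ and $L'=(1+\delta)(L_K+\mu_0I)$. Take any $Q$ that is feasible in Lemma 4.2, and let $V$ be its range. Consider the Gaussian model on $V$ with $\Theta=\mathcal F\cap V$, noise variance $\sigma^2/n$, and $A=B$ such that $\|Af\|^2=\langle L'f,f\rangle_K$. Call its minimax risk $R'$. By (2.2) and Theorem 2.1,
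$$\mathcal B_{L_K}(Q)\le\mathcal B_{L'}(Q)\le(1+t)R'+136\,\sigma^2k\,e^{-t/2}/n.\tag{5.3}$$

Let $\hat f$ be any regression estimator. Replacing it by a $\|\cdot\|_\rho$-nearest point of the compact convex set $\Theta$ does not increase its error on $\Theta$. We may therefore assume that $\hat f\in\Theta$, so that $\|\hat f-f\|_K\le2$.

We turn $\hat f$ into an estimator for the Gaussian model. Draw $n$ inputs from $\rho_X$. By (4.10) with $m=1$, we have $L_{K,D}\preceq L'$ with probability at least $1-n^{-3}$. On this event there is a contraction $T$ with $n^{-1/2}(f(x_i))_{i\le n}=TAf$ for all $f\in V$. Applying $\sqrt n\,T$ to the Gaussian observation and adding independent $N(0,\sigma^2(I-TT^T))$ noise produces exactly the regression responses. We then output $\hat f$. Off this event we output $0$.

Taking the infimum over $\hat f$, we get
$$R'\le(1+\delta)\big(R_n+4\mu_0+n^{-3}(\kappa^2+\mu_0)\big)\le(1+\delta)(R_n+5\mu_0).$$
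Insert this into (5.3) and take the supremum over $Q$. Lemma 4.2 gives (2.7). The last assertion follows from (2.6) and from (2.7) with $t=0$. □

**Proof of Theorem 2.4.** By (2.7), $\Phi_n=O(n^{-a})$. For $i\ge0$, choose $\lambda^{[i]}$ with $\Psi_{2^in}(\lambda^{[i]})=O((2^in)^{-a})$. Since $w(4)=1/2$, the operator $L_{\lambda^{[i]}}$ has $O((2^in)^{1-a})$ eigenvalues of size at least $4$. Set
$$\lambda=(\mu,0,\dots,0)+\sum_{i\ge0}2^{i/2}\lambda^{[i]}.$$
As $a>1/2$ and $\mu\le\kappa^2n^{-a}$, we have $|\lambda|=O(n^{-a})$.

Because $P_\lambda\succeq2^{i/2}P_{\lambda^{[i]}}$, the operator $L_\lambda$ has $O((2^in)^{1-a})$ eigenvalues of size at least $4\cdot2^{-i/2}$. For $\chi(s)=s/(1+s)$, it follows that
$$\operatorname{Tr}\chi(L_\lambda)=O\Big(\sum_{i\ge0}2^{-i/2}(2^in)^{1-a}\Big)=O(n^{1-a}).$$
Concavity gives $E\operatorname{Tr}\chi(L_{\lambda,D_j})\le\operatorname{Tr}\chi(L_\lambda)$. By Proposition 4.4, the event (4.10) contributes $O(n^{-a})$ to $E\mathcal E_j$. Its complement contributes at most $n^{-2}(|\lambda|+\sigma^2)$, since $\operatorname{Tr}\chi(L_{\lambda,D_j})\le n$. □

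### 5.3. Proof of error bounds for distributed manifold regularization

**Proof of Theorem 3.1.** Fix $j$. Put $T_l=J_l^TJ_l$ and $T_l^*=J_{l,D_j^*}^TJ_{l,D_j^*}$ for $l\ge2$, and $T_1=T_1^*=I$. For $l\ge2$, the operator $T_l^*$ is a U-statistic with mean $T_l$. Its kernel
$$\omega_l(x,x')\,(K_x-K_{x'})\otimes(K_x-K_{x'})$$
has trace at most $\nu$. Hence $T_l^*$ is an average, over permutations of the inputs, of means of $\lfloor N/2\rfloor$ independent terms.

Let $\Xi\le\nu$ be the normalized deviation in Lemma 4.3 for one such mean, with $\eta=1$. By the inequalities of Jensen and Markov, the normalized deviation of $T_l^*$ exceeds $\delta$ with probability at most
$$\frac2\delta E(\Xi-\delta/2)_+\le\frac{C\nu^2}\delta e^{-cN\delta^2/\nu}.$$
Enlarge the constant in $\delta$ if necessary. A union bound shows that, with probability at least $1-n^{-3}/\nu$,
$$-\delta(T_l+I)\preceq T_l^*-T_l\preceq\delta(T_l+I)\qquad\text{for all }l.\tag{5.4}$$

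Write $P_\lambda^*=\sum_l\lambda_lT_l^*$. On the event (5.4), we have $\langle P_\lambda^*f_\rho,f_\rho\rangle_K\le(1+2\delta)|\lambda|$. Moreover, $P_\lambda\preceq P_{\lambda'}^*$ for
$$\lambda'=\frac{\lambda+(\delta|\lambda|,0,\dots,0)}{1-\delta},\qquad|\lambda'|\le(1+4\delta)|\lambda|.$$
The minimum of the criterion with graph penalties is therefore at most $1+4\delta$ times the minimum of (2.5).

Proposition 4.4 and (4.11) apply with $P_\lambda^*$ in place of $P_\lambda$, because $P_\lambda^*\succeq\mu I$ and $P_\lambda^*$ depends only on the inputs. When (4.10) and (5.4) both hold, (5.1) gives $\mathcal E_j\le(1+C\delta)(\Phi_n+\mu)$.

The argument for (5.2) gives $\mathcal E_j\le4n^2\mu$ on the event (5.4), and $\mathcal E_j\le2\nu n^2\mu$ always. The exceptional events thus contribute at most $6\mu/n$. The risk is at most $(1+o(1))\Phi_n$, and Theorem 2.3 completes the proof. □
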